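# Active Exploration in Markov Decision Processes at Every Budget: a Held–Karp Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

How many steps does it take to carry out an experimental design in a controlled Markov process? Active Exploration usually answers with a convex program over stationary distributions. This program is exact asymptotically, but at a finite budget it can be wrong by an unbounded factor. The finite-budget problem contains both the asymmetric travelling salesman problem and the cover time of a Markov chain. We show that one additional linear program, a stochastic version of the Held–Karp relaxation, repairs the convex program. For every known communicating process and every sampling requirement on $k$ states, the two programs determine the optimal expected time within a factor $O(\log^3 k)$. A policy attaining this bound is computable in polynomial time, and it is $(1+o(1))$-optimal once sampling dominates travel. No mixing time, diameter or horizon enters the ratio. We deduce near-optimal sample complexity for geometric estimation on every Gaussian instance with unknown variances, and we characterize the benefit of abstraction. We also prove that the constant integrality gap known for deterministic dynamics fails under stochastic control, even when only half of the target weight must be visited.

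## 1. Introduction

An experimental design says how often each experiment should be run. When the experiments are the states of a dynamical system, the experimenter must also get from one to the next. Active Exploration (AE) studies this problem for Markovian systems (Tarbouriech & Lazaric, 2019; Mutný et al., 2023). De Santi et al. (2024) showed how an MDP homomorphism lets AE pool the observations of symmetric states and plan in a smaller process.

The finite-budget problem is NP-hard. The usual remedy is to replace it by an instance of Convex Reinforcement Learning (Convex RL) over stationary distributions, and to bound the regret against that relaxation. This does not show that the agent is close to the best policy for the actual budget. A stationary distribution can split its mass between distant regions without paying for the trip between them. The associated Markov policy can also mix far more slowly than necessary.

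Both difficulties are known. Tarbouriech and Lazaric (2019, Sec. 4) treat slow mixing with a heuristic. Tarbouriech et al. (2021, Sec. 3.2) ask whether one can compete with the exactly optimal strategy for a finite sampling requirement. They observe that the direct computation is exponential even when the dynamics are known. We work with known dynamics, as De Santi et al. do, and ask:

> *Is there a tractable relaxation of Active Exploration that is accurate for every process and at every budget?*

There is, up to logarithmic factors. Our contributions are:

- A connectivity program which, together with Convex RL, determines the optimal sample collection time within $O(\log^3k)$ (Sec. 4 and Theorem 1).
- **S**hortcut **A**ctive **E**xploration (SAE), which rounds the two programs to a finite-memory policy in polynomial time (Sec. 5).
- An instance-wise sample complexity guarantee for geometric estimation, and a characterization of the benefit of abstraction (Theorem 2 and Corollary 1).
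- Lower bounds showing that no rounding can lose only a constant factor (Theorem 3).

## 2. Background and Notation

We write $\delta_s$ for the unit mass at $s$ and $z_+=\max\{z,0\}$. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants.

### 2.1 Markovian Processes and Flows

**Controlled Markov processes.** A controlled Markov process (CMP) has a finite state set, a finite action set and a transition kernel $P$. We assume that it is *communicating*: each state can be reached from each other state under some policy. Policies may be randomized and history dependent. We let $N_n(s)$ count the times $0\le i<n$ with $s_i=s$.

**Flows.** A *flow* is a nonnegative function $y$ on state-action pairs $e=(s,a)$. Put $y(s)=\sum_a y(s,a)$ and $|y|=\sum_e y(e)$. For a function $h$ on states, define
$$\operatorname{div}y(s)=y(s)-\sum_e y(e)P(s\mid e),\qquad \nabla_{(s,a)}h=h(s)-\sum_{s'}P(s'\mid s,a)h(s').$$
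Then
$$\sum_e y(e)\nabla_eh=\langle \operatorname{div}y,h\rangle. \tag{1}$$
A *circulation* is a flow with zero divergence. Circulations are the nonnegative multiples of the stationary state-action distributions used in Convex RL.

Run a policy from an initial law $\alpha$ until an integrable stopping time $\tau$. Its *occupancy* gives the expected number of uses of each pair before $\tau$. This is a flow of mass $\mathbb E\tau$ and divergence $\alpha-\operatorname{law}(s_\tau)$.

### 2.2 MDP Homomorphisms

A homomorphism maps the $S$ original states onto $\bar S=\Phi S$ abstract states, and maps the actions at each state onto the abstract actions. The law of the next abstract state must depend only on the abstract pair (Ravindran & Barto, 2001). Abstract policies can be lifted. Conversely, an original policy can be simulated in the abstract CMP by drawing the original state conditionally on its class. A task that depends only on classes therefore has the same optimal value in both processes. Except in Section 6.3, we work in the abstract CMP.

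## 3. Problem Setting

**Sample collection.** A *requirement* assigns a nonnegative integer $b(s)$ to each state. Its support $T$ is the set of *targets*, and $k=|T|$. Let $\tau_b=\min\{n:N_n\ge b\}$. As is usual for cover times, we take the worst starting point:
$$\mathrm{OPT}(b)=\max_{s_0\in T}\ \inf_\pi\ \mathbb E^\pi_{s_0}\tau_b .$$
For $b\equiv1$ and deterministic dynamics, this is a travelling salesman problem in a directed graph. For $b\equiv 1$ and a single action, it is the cover time of a Markov chain.

**Geometric estimation.** An unknown function $f$ is constant on each class. Let $\omega_s$ be the fraction of original states in class $s$. The geometric estimation error of De Santi et al. is
$$\bar\xi=\sum_s\omega_s|\hat f(s)-f(s)|.$$
To compare agents on a single instance, we use the Gaussian model of Bayesian design. The values $f(s)$ are independent standard Gaussians. Each visit to $s$ reveals $f(s)$ plus independent $\mathcal N(0,\sigma_s^2)$ noise, with $\sigma_s>0$.

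**Definition 1 (Optimal Sample Complexity).** $n^*(\epsilon)$ is the least $n$ such that, from every initial state, some agent that knows $P$ and $\sigma$ achieves $\mathbb E\bar\xi\le\epsilon$ in $n$ steps. This agent has unlimited computation.

## 4. From Convex RL to a Connectivity Program

The Convex RL relaxation of sample collection is
$$F(b)=\min\{|w| : w\text{ is a circulation and }w(t)\ge b(t)\text{ for all }t\in T\}.$$
Consider two states, each with one action that stays and one that switches with probability $p$. For $b\equiv1$ we have $F=2$, whereas $\mathrm{OPT}\ge1/p$. The missing constraint is connectivity.

**Definition 2 (Connectivity Program).** A circulation $x$ *links* $T$ if $x(t)\ge1$ on $T$, and there are a state $r$ and flows $y^t\le x$ with $\operatorname{div}y^t=\delta_r-\delta_t$ for all $t\in T$. Set
$$H(T)=\min\{|x|:x\text{ links }T\}.$$

This is one linear program of polynomial size for each $r$. For deterministic dynamics it is the flow form of the relaxation of Held and Karp (1970).

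If $x$ links $T$ and $t,t'\in T$, then $v=x-y^t+y^{t'}$ satisfies
$$0\le v\le 2x,\qquad \operatorname{div}v=\delta_t-\delta_{t'}. \tag{2}$$
Flows can be executed by the following standard rule.

**Lemma 1 (Executing a Flow).** Let $\operatorname{div}y=\alpha-\beta$, where $\alpha,\beta\ge0$ have total mass $m>0$. At state $s$, stop with probability $\beta(s)/(y(s)+\beta(s))$, and play $a$ with probability $y(s,a)/(y(s)+\beta(s))$. Started from $\alpha/m$, this rule stops with law $\beta/m$ and has occupancy at most $y/m$.

**Proposition 1 (Lower Bound).** If $k\ge2$, then $\mathrm{OPT}\ge\max\{F-4H,\ F/3,\ H/2\}$.

Running the Markov policy of a feasible circulation does not give a matching upper bound. Take a path of $k$ states with actions left and right, and $b\equiv1$. Then $\mathrm{OPT}\le2k$. However, every irreducible stationary Markov policy is a reversible walk. By the commute time identity and Cauchy–Schwarz, its commute time between the two ends is at least $2(k-1)^2$. The rounding must therefore introduce memory.

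## 5. Shortcut Active Exploration (SAE)

SAE is a random walk on the targets whose steps are short policies.

A *move* at $t\in U\subseteq T$ is a policy with a stopping rule that starts at $t$ and ends in $U$. It may have length zero. A *network* on $U$ is a finite family of moves, each with a nonnegative *rate*. Define
$$q(t,t')=\sum_{\text{moves at }t}\text{rate}\times\mathbb P(\text{end at }t'),\qquad \text{load}=\sum_{\text{moves}}\text{rate}\times\mathbb E[\text{length}].$$
The network is *balanced* if $\sum_{t'}q(t,t')=\sum_{t'}q(t',t)$ for every $t$.

By (2), a single target can send one unit of flow to another target within $2x$. Our key lemma says that all targets can send one unit at the same time within $4x$, provided their destinations are left free.

**Lemma 2 (Simultaneous Escape).** Let $x$ link $T$, and let $U\subseteq T$ have at least two elements. There is a balanced network on $U$ with load at most $4|x|$ and
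$$\sum_{t'\ne t}q(t,t')\ge1\qquad\text{for every }t\in U.$$
It is computable in polynomial time.

The load does not depend on $|U|$. Applying the lemma to sparser and sparser sets produces shortcuts at every scale.

**Algorithm 1 (SAE).** *Input:* a circulation $x$ linking $T$, a circulation $w$, and a weight $W>0$.

1. Set $T_0=T$. For $j=0,1,\dots$, while $|T_j|\ge2$:
   - Compute the network $q_j$ of Lemma 2 on $T_j$.
   - Give each pair $\{t,t'\}$ of distinct targets the weight $\min\{1,q_j(t,t')+q_j(t',t)\}$.
   - Split $T_j$ in two so that every target has weight at least $1/4$ to the opposite side. Let $T_{j+1}$ be the smaller side.
2. Multiply all rates of these networks by $W$.
3. Put $w'=w+Wx$. At each $t\in T$, add a *design move* of rate $w'(t)$. It follows $\pi(a\mid s)=w'(s,a)/w'(s)$ until its first return to $T$ after at least one step.
4. Travel to the last remaining target $o$. From then on, repeatedly choose a move at the current target with probability proportional to its rate, and execute it.

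The split in Step 1 is found by local search. Every target has total weight at least $1$. Moving a target whose crossing weight is below $1/4$ therefore increases the cut by more than $1/2$, and this can happen at most $k^2$ times.

There are at most $\log_2k$ levels and $O(k)$ moves in total. While exploring, the agent only has to remember which move it is executing.

## 6. Theoretical Analysis

### 6.1 Sample Collection at Every Budget

**Proposition 2 (Rounding).** Let $x$ link $T$, and start anywhere in $T$.

(a) Suppose $w(t)\ge b(t)$ on $T$, and let $\gamma\in(0,1]$. For an explicit $W$, SAE satisfies
$$\mathbb E\tau_b\le(1+\gamma)|w|+C\gamma^{-2}\log^2(2k)\log(2k/\gamma)\,|x| .$$

(b) With $w=0$ and an explicit $W$, SAE can be stopped after $O(\log^2(2k))\,|x|$ expected steps so that each target is visited with probability at least $1-1/e$.

Propositions 1 and 2, applied with optimal $w$ and $x$, give our main result.

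> **Theorem 1 (Held–Karp Theorem for Controlled Markov Processes).** For every communicating CMP, every requirement with $k\ge2$ targets, and every $\gamma\in(0,1]$,
> $$\max\Big\{F-4H,\ \frac F3,\ \frac H2\Big\}\ \le\ \mathrm{OPT}(b)\ \le\ (1+\gamma)F+\frac{C\log^2k\,\log(k/\gamma)}{\gamma^2}\,H .$$
> SAE attains the upper bound and is computable in time polynomial in the binary length of the input. In particular, it is an $O(\log^3k)$-approximation. With $\gamma$ tending to zero slowly enough, it is a $(1+o(1))$-approximation whenever $F/(H\log^3k)\to\infty$.

We sketch the argument here. Complete proofs are in the appendices.

**Step 1.** Lemma 2 is proved by duality. In an undirected graph, one would use disjoint balls around the targets. In a CMP, we subtract the cost of reaching any target from the cost of reaching a target other than $t$. The upper level sets of these differences turn out to be disjoint.

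**Step 2.** Each level connects the discarded targets to the retained ones. After symmetrization, the effective resistance from any target to $o$ is $O(\log k/W)$. The shortcuts have load $O(W\log k)\,|x|$.

**Step 3.** Balance makes the uniform measure stationary, and small resistance makes the local times concentrate. The choice $W\asymp\log^2k$ handles all targets together.

### 6.2 Sample Complexity of Geometric Estimation

> **Theorem 2 (Instance-wise Sample Complexity).** There is an agent that knows $P$ and the homomorphism, but not the variances, with the following property. For every instance of the model in Section 3, every initial state and every $\epsilon\in(0,1/6]$, it stops at a time $\tau$ with
> $$\mathbb E\bar\xi\le7\epsilon\qquad\text{and}\qquad\mathbb E\tau\le C\log^3(2\bar S)\;n^*(\epsilon).$$
> Its planning consists of $O(\bar S)$ convex programs of polynomial size on the abstract CMP and two calls to SAE.

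The bound has no additive term. It also covers budgets at which the optimal agent leaves some classes unvisited.

### 6.3 The Benefit of Abstraction

Suppose that the homomorphism comes from a finite group that acts on state-action pairs and preserves $P$. Suppose also that there are at least two state orbits, all of size $1/\Phi$.

Let $\mathrm{OPT}_m$ be the optimal time to observe every original state $m$ times. Let $\overline{\mathrm{OPT}}_m$ be the optimal time to observe every class $m$ times. Write $\bar F$ for the abstract value of $F$ at $b\equiv1$. Write $H$ and $\bar H$ for the values of the two connectivity programs on all states.

**Corollary 1 (Benefit of Abstraction).** Up to factors $O(\log^3S)$, for every $m\ge1$,
$$\mathrm{OPT}_m\approx \frac{m\bar F}{\Phi}+H,\qquad \overline{\mathrm{OPT}}_m\approx m\bar F+\bar H .$$
Moreover $H\ge\bar H$, and $\mathrm{OPT}_m/\overline{\mathrm{OPT}}_m\to1/\Phi$ as $m\to\infty$.

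Compression thus divides the sampling cost by exactly $1/\Phi$. It does not determine the saving in travel:

- Attach to any CMP a bit that flips with probability $p$ at each step, and abstract this bit away. Then $\Phi=1/2$ and $\mathrm{OPT}_m\ge1/p$. The benefit is unbounded as $p\to0$.
- Take two directed cycles of length $1/\Phi$, with an action that switches to the same position on the other cycle with probability $p\le\Phi/m$. Abstract away the rotation. Both optimal times lie in $[1/p,3/p]$, however small $\Phi$ is.

### 6.4 Logarithmic Factors Are Necessary

For deterministic dynamics, a tour of length $O(H)$ visits all targets (Svensson et al., 2020). For a single action, (2) bounds hitting times between targets by $2H$, so $O(H)$ steps visit each target with probability at least $1/2$. One might expect this last statement to hold in every CMP. It does not.

> **Theorem 3 (Integrality Gaps).**
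>
> (a) For every $k\ge2$, there is an instance with $F+H\le3k$ and $\mathrm{OPT}\ge k\ln k$.
>
> (b) For infinitely many $S$, there are a communicating CMP with $S$ states, an initial state, and probability weights on a target set $T$, with the following property. Every stopped policy that visits expected weight at least $1/2$ takes expected time
> $$\Omega\big((\log S/\log\log S)^{1/8}\big)\,H(T).$$

## 7. Related Works

**Active Exploration.** Tarbouriech and Lazaric (2019) and De Santi et al. (2024) prove $\tilde O(n^{-1/3})$ regret against stationary relaxations of ergodic processes. Mutný et al. (2023) study episodic designs. For unknown dynamics with $A$ actions and diameter $D$, Tarbouriech et al. (2021) collect $B$ samples in $\tilde O(BD+D^{3/2}S^2A)$ steps. Their leading term is optimal in the worst case. On a directed cycle, however, it exceeds the optimum by a factor of order $S$. Flow programs also describe episodic coverage (Tirinzoni et al., 2022; Al-Marjani et al., 2023), where resets supply the connectivity.

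**Submodular planning.** Coverage is a submodular function of the trajectory (Prajapat et al., 2024). For general monotone submodular rewards and horizon $n$, Rohwedder and Zenklusen (2026) obtain an $O(\log n)$-approximation in quasi-polynomial time. Our objective is more specific. In return, we characterize its optimum by stationary flows, retain the exact leading constant, and obtain a ratio that does not depend on the horizon. Exact cover time control is PSPACE-complete already for biased walks on directed graphs (Haslegrave et al., 2022).

**Tours and multiflows.** The repeated halving in SAE follows the cycle cover algorithm of Frieze et al. (1982). Their splicing of cycles is unavailable here, since a stochastic detour need not end where it began. Lemma 2 is an approximate stochastic analogue of the free multiflow theorems of Lovász (1976) and Cherkassky (1977). The idea of routing shortcuts inside a flow to reduce effective resistance comes from Anari and Oveis Gharan (2015).

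**Cover times.** Speeding up a chain by adding memory is the lifting idea of Chen et al. (1999). Concentration of local times in terms of resistance is classical (Kahn et al., 2000; Ding et al., 2012). So is the comparison of a nonreversible chain with its symmetrization (Gaudillière & Landim, 2014). We prove the forms that we need.

## 8. Conclusions

Up to logarithmic factors, the time needed to execute a design is the sum of a sampling cost and a connectivity cost. Both are values of linear programs on the abstract process.

**The exact gap.** The worst-case ratio of $\mathrm{OPT}$ to $F+H$ lies between $\Omega(\log k)$ and $O(\log^3k)$. We have not closed this gap.

**Scope.** Our benchmarks use the worst initial state, and Theorem 2 uses independent Gaussian priors. Knowledge of the dynamics cannot simply be dropped. If one unknown action out of $A$ opens a slow door, a learner loses a factor of order $A$.

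## A. Proofs for Section 4

### Proof of Lemma 1

Let the rule stop at states where $\mu(s):=y(s)+\beta(s)$ is zero, and let $Q$ be its substochastic state kernel. The divergence condition reads $\mu=\alpha+\mu Q$. Iterating gives $\sum_{i\ge0}\alpha Q^i\le\mu$.

The expected number of decisions taken at $s$ is therefore at most $\mu(s)/m$. Hence the rule stops almost surely, its occupancy is at most $y/m$, and its stopping law is at most $\beta/m$. The last two measures both have mass one, so they are equal. ∎

### Proof of Proposition 1

Let $D_T$ be the largest optimal expected hitting time between two targets. Then $D_T\le\mathrm{OPT}$. By (2) and Lemma 1, also $D_T\le2H$.

Start at $r\in T$ and follow a policy that is optimal for $\tau_b$ up to an arbitrarily small error. Stop at $\tau_b-1$. This is a stopping time, and the process is then in $T$.

First, return directly to $r$. The occupancy of the whole tour is a circulation $x$, and each target is left at least once. The occupancy before the first visit to $t$ is a flow $y^t\le x$ with divergence $\delta_r-\delta_t$. Hence $H\le\mathrm{OPT}+D_T\le2\,\mathrm{OPT}$.

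Alternatively, travel to a different target and then to $r$. The last required visit is now also counted in the occupancy. Thus $F\le\mathrm{OPT}+2D_T$, which gives the other two bounds. ∎

## B. Proofs for Section 5

### Proof of Lemma 2

**The escape flows.** We first find flows $(y_t)_{t\in U}$ and probability measures $\nu_t$ on $U\setminus\{t\}$ such that
$$\operatorname{div}y_t=\delta_t-\nu_t,\qquad \sum_{t\in U}y_t\le4x. \tag{3}$$

The vectors that dominate some sum $\sum_ty_t$ with these divergences form an upward closed polyhedron. Suppose that $4x$ lies outside it. Separation then gives costs $c\ge0$ with
$$4\langle c,x\rangle<\sum_{t\in U}\min_{y_t}\langle c,y_t\rangle. \tag{4}$$
The inequality is strict, so we may assume that $c>0$.

For a nonempty set $Z$, let $h_Z(s)$ be the least expected $c$-cost of reaching $Z$ from $s$, with $h_Z=0$ on $Z$. With positive costs in a communicating CMP, $h_Z$ is finite, is attained by a policy that reaches $Z$ almost surely, and satisfies the Bellman equation outside $Z$ (Bertsekas & Tsitsiklis, 1991). In particular,
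$$\nabla_eh_Z\le c(e)\qquad\text{for every pair }e.$$
Define
$$d_t=h_{U\setminus\{t\}}(t),\qquad g_t=h_{U\setminus\{t\}}-h_U,\qquad c'(e)=c(e)-\nabla_eh_U .$$
These objects have the following properties.

- The $t$-th minimum in (4) is at most $d_t$, since an optimal policy has a feasible occupancy.
- We have $c'\ge0$ and $\nabla_eg_t\le c'(e)$.
- By (1), $\langle c',x\rangle=\langle c,x\rangle$, since $x$ is a circulation.
- We have $g_t(t)=d_t>0$, and $g_t=0$ on $U\setminus\{t\}$.

Fix an optimal policy for $h_U$. Let $p_t(s)$ be the probability that, from $s$, it first meets $U$ at $t$. To reach $U\setminus\{t\}$, we may follow this policy and pay a further $d_t$ if it arrives at $t$. Thus $g_t(s)\le p_t(s)d_t$. Since $\sum_tp_t(s)=1$, the sets
$$X_t=\{s:g_t(s)>d_t/2\}$$
are pairwise disjoint.

Put $\varphi_t=(g_t-d_t/2)_+$ and let $e=(s,a)$. If $s\notin X_t$, then $\nabla_e\varphi_t\le0$. If $s\in X_t$, then $\nabla_e\varphi_t\le\nabla_eg_t\le c'(e)$.

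Choose any $t'\in U\setminus\{t\}$, and let $v$ be the flow in (2). By (1),
$$\frac{d_t}2=\varphi_t(t)-\varphi_t(t')=\sum_ev(e)\nabla_e\varphi_t\le2\sum_{s\in X_t}\sum_ax(s,a)c'(s,a).$$
Summing over $t$ and using disjointness gives $\sum_td_t\le4\langle c,x\rangle$. This contradicts (4). So (3) is feasible, and linear programming finds a solution.

**Balancing.** At each $t\in U$, place a move of rate $1$ that executes $y_t$ by Lemma 1. It ends in $U\setminus\{t\}$, which gives the required escape rate.

Put $\alpha=\sum_t\nu_t$ and $\beta=\sum_{t\in U}\delta_t$. The remainder $z=4x-\sum_ty_t$ is a flow with divergence $\alpha-\beta$. At each $t\in U$, place a second move, of rate $\alpha(t)$, that runs the rule of Lemma 1 for $z$. Together, the second moves have endpoint measure $\beta$ and load at most $|z|$.

Each target $t$ now has outgoing rate $1+\alpha(t)$ and incoming rate $\alpha(t)+1$. The total load is at most $\sum_t|y_t|+|z|=4|x|$. ∎

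## C. Proofs for Section 6

### C.1 Proof of Proposition 2 and Theorem 1

Let $J=1+\lfloor\log_2k\rfloor$, which bounds the number of levels.

**Balance and load.** The state marginal of $w'$ is stationary for the design policy, so all states in its support are recurrent. The first-return chain on $T$ preserves the restriction of this measure. By Kac's formula, the rate-weighted occupancies of the design moves add up to $w'$ on the recurrent classes that meet $T$. The design moves therefore form a balanced network of load at most $|w'|$.

It follows that the complete network $q$ is balanced, with load at most
$$\Lambda=|w|+(4J+1)W|x|.$$

**Resistance.** For $h:T\to\mathbb R$, put
$$\mathcal E(h)=\tfrac12\sum_{u,v}q(u,v)\big(h(u)-h(v)\big)^2,$$
and define $\mathcal E_j$ from $q_j$ in the same way. Then $\mathcal E\ge W\sum_j\mathcal E_j$.

Each $u\in T_j\setminus T_{j+1}$ has weight at least $1/4$ to $T_{j+1}$. Hence some $v\in T_{j+1}$ satisfies $(h(u)-h(v))^2\le8\mathcal E_j(h)$. Following such steps from $t$ to $o$ and applying Cauchy–Schwarz gives
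$$\big(h(t)-h(o)\big)^2\le\frac{8J}W\,\mathcal E(h). \tag{5}$$
In particular, the graph of $q$ is connected. Since $q$ is balanced, it is irreducible.

**Local times.** For the analysis, launch each move by an exponential clock of its rate, and let its execution take no clock time. The current target is then a continuous-time Markov chain with rates $q$.

A *round* starts at $o$ and ends when the chain has spent clock time $\theta$ at $o$. Successive rounds are independent and identically distributed. Let $L_t$ be the clock time spent at $t$ in one round.

Fix $t\ne o$, and let $h(u)$ be the probability of reaching $t$ before $o$ from $u$. Set
$$\rho=\sum_vq(t,v)(1-h(v)),\qquad \rho'=\sum_vq(o,v)h(v).$$
The function $h$ is harmonic outside $\{t,o\}$. Using balance twice,
$$\rho-\rho'=\sum_{u,v}q(u,v)\big(h(u)-h(v)\big)=0,$$
$$\mathcal E(h)=\sum_uh(u)\sum_vq(u,v)\big(h(u)-h(v)\big)=\rho .$$
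By (5), $\rho\ge W/(8J)$.

The number of excursions from $o$ that reach $t$ in a round is Poisson with mean $\rho\theta$. By the strong Markov property, each of them spends an independent exponential time of rate $\rho$ at $t$. Therefore
$$\mathbb EL_t=\theta,\qquad \mathbb Ee^{-\lambda L_t}=\exp\Big(-\frac{\rho\theta\lambda}{\rho+\lambda}\Big).$$
For $0<u<\theta$, Markov's inequality with $\lambda=\rho(\sqrt{\theta/u}-1)$ gives
$$\mathbb P(L_t\le u)\le\exp\big(-\rho(\sqrt\theta-\sqrt u)^2\big). \tag{6}$$

The expected number of launches of each move is $\theta$ times its rate. So a round takes at most $\theta\Lambda$ environment steps in expectation. The initial trip to $o$ takes at most $2|x|$ expected steps, by (2) and Lemma 1.

**Part (b).** Take $w=0$, $W=8J$ and $\theta=1$, and stop after one round. A target $t\ne o$ is missed with probability at most $e^{-\rho}\le1/e$.

**Part (a).** Put
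$$\eta=\gamma/4,\qquad u=1+\eta,\qquad\theta=1+2\eta,\qquad W=\lceil64J\eta^{-2}\ln(2k/\eta)\rceil.$$
Since $(\sqrt\theta-\sqrt u)^2\ge\eta^2/8$, the probability in (6) is at most $\eta/(2k)$. Also $L_o=\theta>u$.

Measured in clock time at $t$, the launches of its design move form a Poisson process of rate $w'(t)\ge b(t)+W$. Each launch produces a visit to $t$. By the Poisson lower tail bound, the probability of fewer than $b(t)$ launches by time $u$ is at most
$$\exp\Big(-\frac{\eta^2w'(t)}{2(1+\eta)}\Big)\le\frac{\eta}{2k}.$$

A round therefore meets the whole requirement with probability at least $1-\eta$. Wald's identity gives
$$\mathbb E\tau_b\le2|x|+\frac{1+2\eta}{1-\eta}\Lambda\le2|x|+(1+\gamma)\Lambda,$$
which proves (a).

Theorem 1 now follows from Proposition 1. The construction uses only linear programs, linear systems and the local search of Section 5. Every level is computed from the same $x$, so all bit lengths remain polynomial. ∎

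### C.2 Proof of Theorem 2

Let $\kappa=\sqrt{2/\pi}$ and $\ell_s(N)=\kappa(1+N/\sigma_s^2)^{-1/2}$. This function is convex and decreasing. Under any adaptive agent, the posterior of $f(s)$ after $n$ steps is Gaussian with variance $(1+N_n(s)/\sigma_s^2)^{-1}$. Hence
$$\mathbb E\bar\xi\ge\sum_s\omega_s\,\mathbb E\,\ell_s(N_n(s)). \tag{7}$$

**The relaxation.** Let $D_r$ be the largest optimal expected time to reach $r$. Let $V$ be the minimum of $|x|+D_r$ over states $r$, circulations $x$, flows $y^s\le x$ and numbers $z_s\in[0,1]$, subject to
$$z_r=1,\qquad x(s)\ge z_s,\qquad\operatorname{div}y^s=z_s(\delta_r-\delta_s),\qquad\kappa\sum_s\omega_s(1-z_s)\le\epsilon, \tag{8}$$
$$\sum_s\omega_s\ell_s(x(s))\le\epsilon. \tag{9}$$
For each $r$ this is a convex program.

**The bound $V\le37n^*(\epsilon)$.** Write $n=n^*(\epsilon)$. By simulating its observations internally, we may regard each agent of Definition 1 as a policy in the CMP.

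By (7), from every start $u$ this policy visits expected weight at least $1-\epsilon/\kappa\ge3/4$. So the set $G_u$ of states that it visits with probability at least $1/3$ has weight at least $5/8$. Averaging over $u$ gives a state $r$ for which $\{v:r\in G_v\}$ has weight at least $5/8$. This set meets every $G_u$.

From any state, we can thus reach $r$ within $2n$ steps with probability at least $1/9$. Hence $D_r\le18n$.

Run the policy from $r$ for $n$ steps and then return to $r$. Let $x$ be the occupancy, so that $|x|\le19n$. Let $z_s$ be the probability that this tour visits $s$. Let $y^s$ be its occupancy until it visits $s$ or ends. Then (7) implies (8), and (7) with Jensen's inequality implies (9). So $V\le37n$.

**Rounding.** Given a solution of (8), put $T=\{s:z_s\ge1/2\}$. Then $r\in T$, the circulation $2x$ links $T$, and
$$\kappa\sum_{s\notin T}\omega_s\le2\epsilon. \tag{10}$$
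In each of the following two stages, the agent travels to the corresponding $r$ and runs SAE with $\gamma=1$.

*Stage 1.* Solve the program without (9), obtaining $x$ and a set $T_1$. Let $p=\lceil\log_2(3\bar S)\rceil$. Collect $4p+1$ observations at each $s\in T_1$, using $w=2(4p+1)x$. This takes $O(\log^3(2\bar S))\,V$ expected steps.

Let $\hat\sigma_s^2$ be the unbiased sample variance of the first $4p+1$ observations. The ratios $Y_s=\hat\sigma_s^2/\sigma_s^2$ have law $\chi^2_{4p}/(4p)$ and are jointly independent of $f$. Their moments satisfy
$$\mathbb EY_s^p=\prod_{i=0}^{p-1}\frac{4p+2i}{4p}\le2^p,\qquad\mathbb EY_s^{-p}=\prod_{i=1}^p\frac{4p}{4p-2i}\le2^p.$$
Thus $R=\max_{s\in T_1}\max\{Y_s,1/Y_s\}$ satisfies $\mathbb ER\le2(2\bar S)^{1/p}\le4$.

*Stage 2.* Define $\hat\ell_s$ using $\hat\sigma_s$. Solve the program with (9) replaced by $\sum_{s\in T_1}\omega_s\hat\ell_s(x(s))\le\epsilon$. Multiplying the circulation in an optimal solution for $V$ by $R$ gives a feasible point, so the value is at most $RV$.

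Let $x$ and $T_2$ be the resulting circulation and set. Collect $b(s)=\lceil x(s)\rceil\le3x(s)$ fresh observations at each $s\in T_2$, using $w=3x$. Since $\mathbb ER\le4$, this takes $O(\log^3(2\bar S))\,V$ expected steps.

**The estimate.** If $s\in T_1\cap T_2$ and $b(s)\ge\hat\sigma_s^2$, output the mean of the first $b(s)$ fresh observations. Otherwise output zero.

Condition on the sample variances, and let $s\in T_1\cap T_2$. Its expected error is $\kappa\sigma_s/\sqrt{b(s)}$ in the first case and $\kappa$ in the second. In both cases it is at most $\sqrt{2R}\,\hat\ell_s(b(s))$. By (10), the remaining states contribute at most $4\epsilon$. Therefore
$$\mathbb E\bar\xi\le\big(\mathbb E\sqrt{2R}+4\big)\epsilon\le7\epsilon.\qquad∎$$

### C.3 Proof of Corollary 1

Projection along the homomorphism preserves the mass of a flow and commutes with divergence. This gives $H\ge\bar H$. It also shows that the original value of $F$ at $b\equiv m$ is at least $m\bar F/\Phi$.

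Conversely, lift an abstract circulation to any original flow, and average the lift over the group. The state masses and the divergence of the average are constant on orbits, and their sums over each orbit are unchanged. The average is therefore a circulation that gives each state a fraction $\Phi$ of the mass of its class.

So the original value of $F$ equals $m\bar F/\Phi$. Now apply Theorem 1 to both processes. For the limit, let $m\to\infty$ and then $\gamma\to0$. ∎

### C.4 Proof of Theorem 3

**Part (a).** Take $k$ states, one action with a uniform next state, and $b\equiv1$. Then $F=k$. Before hitting a given target, the chain visits each state at most twice in expectation. So $x\equiv2$ links all states, and $H\le2k$. Coupon collecting gives $\mathrm{OPT}\ge k\sum_{i=1}^{k-1}1/i\ge k\ln k$.

**Part (b).** In our instance, visiting a target displaces the agent along a one-way cycle by an amount of mean zero. The linear program sees only this mean. A policy must also pay for the fluctuations, which occur at many separated scales.

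*Construction.* We fix a large absolute constant $C_1$ and then a small constant $c_0>0$. For a large integer $L$, put $K=c_0L^{1/8}\ge4$. Let $d$ be the least power of two with $d\ge C_1K^2$. Let $B$ be the least power of two with $B\ge C_1KLd$. Put $N=B^L$.

The states are the points of the cycle $\mathbb Z_N$ and the targets $(j,z)$, where $0\le j<L$ and $z$ is a multiple of $B^j$. Target $(j,z)$ has weight $B^j/(LN)$. The initial state is $0$. The dynamics are as follows.

- At $z$, the action *walk* advances to $z+1$ with probability $1/L$ and otherwise stays.
- At $z$, each target $(j,z)$ can be entered by its own action. Any other action stays.
- At $(j,z)$, under every action, the process leaves with probability $B^{-j}$. It then goes to $z+B^j$ or $z-B^j$ with equal probabilities. We call this a *level-$j$ jump from $z$*.

Put flow $L$ on every walk action, $1$ on every entering action, and $B^j$ at every level-$j$ target. This circulation links the targets, so $H\le3LN$. Also $N\le S\le3N$, so $\log S=\Theta(L\log L)$.

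Any stopped policy can return to $0$ in at most $2LN$ further expected steps. It therefore suffices to rule out a closed tour of expected length at most $KLN$ that visits expected weight at least $1/2$. Suppose that such a tour exists.

Let $G(z)$ count its advances from $z$ to $z+1$. Let $a_jN/B^j$ be its expected number of level-$j$ jumps. Let $v_j$ be the expected fraction of level-$j$ targets that it visits. By Wald's identity and the assumptions on the tour,
$$\frac1N\sum_z\mathbb EG(z)\le K,\qquad\sum_ja_j\le KL,\qquad\sum_jv_j\ge L/2 .$$
Call a level $j$ *good* if $v_j\ge1/4$ and $a_j\le6K$. At least $L/3-L/6=L/6$ levels are good.

*The total fluctuation is bounded.* Put $\ell_j=dB^j$. Let $u\in\mathbb Z_N$ be uniform and independent of the tour. From now on, expectations include $u$. Let $m_j+\Delta_j$ and $m_j-\Delta_j$ be the averages of $G$ on $[u-\ell_j,u)$ and $[u,u+\ell_j)$, respectively. We claim that
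$$\sum_j\mathbb E\frac{\Delta_j^2}{(1+m_j)^3}\le1. \tag{11}$$

Fix the tour, rotate the dyadic partitions of the cycle uniformly, and choose a uniform point. The averages of $G$ over the blocks containing this point form a nonnegative martingale. For $\psi(m)=1/(1+m)$, a split of $m$ into $m\pm\Delta$ increases the expectation of $\psi$ by
$$\frac{\Delta^2}{(1+m)\big((1+m)^2-\Delta^2\big)}\ge\frac{\Delta^2}{(1+m)^3}.$$
These increases sum to at most $1$, because $0\le\psi\le1$. The lengths $2\ell_j$ are distinct powers of two, and the block of each length has a uniform midpoint. This proves (11).

*Each good level fluctuates.* Fix a good level $j$ and write $\ell=\ell_j$. With $|\cdot|$ the distance on the cycle, define the tent function
$$\varphi(z)=\frac{(\ell-|z-u|)_+}{2\ell}.$$
The advances change $\varphi$ by $\Delta_j$ in total. Since the tour is closed, the jumps change it by $-\Delta_j$.

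A level-$i$ jump from $z$ changes $\varphi$ by $\mu\pm\zeta$, with a fresh fair sign, where
$$\mu=\frac{\varphi(z+B^i)+\varphi(z-B^i)}2-\varphi(z),\qquad\zeta=\frac{\varphi(z+B^i)-\varphi(z-B^i)}2 .$$

Let $i\le j$ and fix $z$. The slope changes of $\varphi$ have total size $2/\ell$, so $\sum_u|\mu|\le B^{2i}/\ell$. Also $|\zeta|\le B^i/(2\ell)$, and $\zeta\ne0$ for at most $4\ell$ values of $u$. So $\sum_u\zeta^2\le B^{2i}/\ell$. Summing over the level-$i$ jumps of the tour gives
$$\mathbb E\sum|\mu|\le\frac{a_iB^i}\ell,\qquad\mathbb E\sum\zeta^2\le\frac{a_iB^i}\ell. \tag{12}$$

Let $M$ be the sum of the terms $\pm\zeta$ over the level-$j$ jumps. It is the final value of a martingale, and $\mathbb EM^2\le6K/d$.

Let $Z$ be the sum of the terms $\mu$ at level $j$ and of all changes at levels below $j$. By (12) and the orthogonality of martingale increments,
$$\mathbb E|Z|\le\frac{6K}d+\frac{KL}{Bd}+\sqrt{\frac{KL}{Bd}}\le\frac8{\sqrt{C_1d}} .$$

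Let $\mathcal B$ be the event that $m_j>C_1K^2$, or that $\varphi$ is nonzero at some multiple of $B^{j+1}$. Outside $\mathcal B$, jumps above level $j$ do not change $\varphi$, so $\Delta_j=-M-Z$. By Markov's inequality and Cauchy–Schwarz,
$$\mathbb P(\mathcal B)\le\frac1{C_1K}+\frac{2d}B\le\frac3{C_1K},\qquad\mathbb E\big[|M|;\mathcal B\big]\le\sqrt{\frac{18}{C_1d}} .$$

It remains to bound $\mathbb E|M|$ from below. Let $Y\le d-2$ count the visited targets $(j,z)$ with $z-u\in[B^j,\ell-B^j)$. Then $\mathbb EY=(d-2)v_j\ge d/8$. Each such target produces a jump with $|\zeta|=1/(2d)$.

Stop the martingale when its quadratic variation first reaches $1/d$, or when the tour ends. Let $M'$ be its value at that time and $Q'$ its quadratic variation. Then
$$\frac Y{4d^2}\le Q'\le\frac2d .$$
Hence $\mathbb EM'^2=\mathbb EQ'\ge1/(32d)$. Burkholder's inequality gives $\mathbb EM'^4\le C\,\mathbb EQ'^2\le4C/d^2$. By optional stopping and Hölder's inequality,
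$$\mathbb E|M|\ge\mathbb E|M'|\ge\frac{(\mathbb EM'^2)^{3/2}}{(\mathbb EM'^4)^{1/2}}\ge\frac{c_1}{\sqrt d},$$
where $c_1>0$ is absolute and does not depend on $C_1$.

For $C_1$ large enough, these estimates give $\mathbb E[|\Delta_j|;\mathcal B^c]\ge c_1/(2\sqrt d)$. Since $m_j\le C_1K^2$ on $\mathcal B^c$ and $d<2C_1K^2$,
$$\mathbb E\frac{\Delta_j^2}{(1+m_j)^3}\ge\frac{c_1^2}{4d(1+C_1K^2)^3}\ge c_2K^{-8},$$
where $c_2>0$ does not depend on $c_0$.

Summing over the good levels, the left side of (11) is at least $c_2L/(6K^8)=c_2/(6c_0^8)$. This exceeds $1$ for small $c_0$, a contradiction.

Every policy that visits expected weight at least $1/2$ therefore takes expected time at least $(K-2)LN\ge(K-2)H/3$. Finally, $K=\Omega\big((\log S/\log\log S)^{1/8}\big)$. ∎
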